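\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Tracking Threshold for Online Dynamic Programming with Drifting Shortest Path Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online dynamic programming for finite stochastic shortest path problems, where each Bellman mapping is a contraction in a weighted sup-norm of its own. All policies of each frozen model are assumed to terminate within $h$ expected stages. In one time step, the transition probabilities move by at most $\delta$ and the optimal cost by at most $\rho$, while the stage costs are otherwise arbitrary. For algorithms making $m$ Bellman queries per step, an explicit threshold $h_c$ is obtained, with $h_c\sqrt{\delta/m}\to1.5806\ldots$ as $\delta\to0$. If $h<h_c$, the tracking error of online value iteration (VI) has a bound independent of the number of states. If $h\ge h_c$, online VI can diverge, and no such algorithm, even a randomized one, has a bound of this kind. For $m=1$, the minimax error is determined exactly and is attained by online VI. The proof also gives the exact worst-case peak gain of a slowly varying linear system in terms of its frozen peak gain and its rate of variation.
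\end{abstract}

\section{Introduction}\label{s1}

Abstract dynamic programming (DP) treats sequential decision problems through the monotonicity and contraction properties of their Bellman mappings \cite{bertsekas}. Two standard classes are contractive. Discounted problems contract in the ordinary sup-norm. Stochastic shortest path (SSP) problems in which all policies are proper contract in a weighted sup-norm, whose weight is the largest expected time to termination \cite{tseng,ndp}.

Li and Xie \cite{lixie} introduced online abstract DP, where the mapping changes while the algorithm runs, building on the fixed point tracking results of \cite{bernstein}. They assumed that all mappings contract with modulus $\alpha$ in one common weighted norm. If the optimal cost moves by at most $\rho$ per time step, their Theorem 1 bounds the asymptotic error of online value iteration (VI) with $m$ iterations per step by $\rho/(1-\alpha^m)$. Later tracking bounds for drifting discounted models appear in \cite{zil,zhang,khodadadian}. Lower bounds are known for tracking by first-order optimization methods \cite{madden}, and for static discounted problems under a span condition on the iterates \cite{goyal,leeryu}.

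SSP problems are named in \cite{lixie} among the contractive models, and Section VI there suggests that contractive stationary models remain so online. The weight of an SSP problem, however, depends on its transition probabilities. When these drift, a common weight need not exist. It is therefore natural to ask how far the tracking bound extends, and whether another algorithm can go further.

The question is related to frozen-time stability analysis \cite{desoer,dahleh,ilchmann,hill}, which gives sufficient rates of variation for the stability and performance of linear systems. It is also related to random walks on changing graphs, which can be trapped for an exponential time \cite{avin}, and to adiabatic theorems for Markov chains, where the required time scale is quadratic in the mixing time and this order is optimal \cite{bradford}. These works suggest a transition when $\delta h^2$ is of order one, where $h$ is the frozen termination time and $\delta$ is the drift of the transitions. We know of no earlier result giving its location, the exact gain below it, or an obstruction for general algorithms.

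This paper settles these points for finite SSP problems under Assumptions \ref{a1}--\ref{a3} and the query model of Section \ref{s2}. The answers are expressed through one explicit decreasing function $F$, which depends on $\delta$ and $m$.
\begin{enumerate}
\item For every $m$, an error bound independent of the number of states is achievable if and only if $h<h_c:=F(0)$. The impossibility holds for randomized algorithms that know all future transition probabilities, and it needs no span condition.
\item For $m=1$ and $h<h_c$, the minimax error equals $\rho/F^{-1}(h)$, and online VI attains it. For fixed $m>1$, the upper and lower bounds agree asymptotically when $\delta\to0$ and $h/h_c$ tends to a constant in $(0,1)$.
\item For fixed $m$ and $h\ge h_c$, the minimax error of deterministic algorithms on $n$ states has order $n\rho$. A clipped form of VI attains this order, whereas ordinary VI can diverge.
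\end{enumerate}

Section \ref{s2} sets up the problem. Sections \ref{s3} and \ref{s4} prove the upper and lower bounds, and Section \ref{s5} treats clipped VI. Section \ref{s6} gives the divergent example and the consequence for linear systems, and Section \ref{s7} concludes.

\section{Problem Formulation}\label{s2}

Write $\mathbb N=\{0,1,\ldots\}$. The state set $X$ and the control sets $U(x)$ are finite and nonempty, and $n=|X|$. For functions on $X$, $\|\cdot\|$ is the unweighted sup-norm and $\one$ is the constant one. Inequalities, minima and absolute values are taken pointwise. At time $k\in\mathbb N$, the model is
\begin{align}
H_k(x,u,J)=g_k(x,u)+\sum_{y\in X}p_k(y|x,u)J(y),\label{model}
\end{align}
where $p_k\ge0$ and $\sum_y p_k(y|x,u)\le1$. The missing mass is the probability of termination. Define
\begin{align*}
(T_kJ)(x)&=\min_{u\in U(x)}H_k(x,u,J),\\
(S_kv)(x)&=\max_{u\in U(x)}\sum_{y}p_k(y|x,u)v(y).
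\end{align*}
The mapping $S_k$ is monotone, subadditive and positively homogeneous, with $S_k\one\le\one$ and
\begin{align}
|T_kJ-T_kJ'|\le S_k|J-J'|.\label{dom}
\end{align}
Fix $h>1$, $\delta\in(0,1]$, $\rho>0$ and an integer $m\ge1$.

\begin{assumption}[Frozen Horizon]\label{a1}
For each $k$ there is $\nu_k:X\to[1,h]$ with $\one+S_k\nu_k\le\nu_k$.
\end{assumption}

Equivalently, if model $k$ is held fixed, every policy terminates within $h$ expected stages from every state. Since $S_k\nu_k\le(1-1/h)\nu_k$, the mapping $T_k$ contracts with modulus $1-1/h$ in the sup-norm weighted by $\nu_k$. Its fixed point is the optimal cost $J_k^*$.

\begin{assumption}[Drift of the Transitions]\label{a2}
For all $k,x,u$ and $Y\subseteq X$,
\[
\Big|\sum_{y\in Y}\big(p_{k+1}(y|x,u)-p_k(y|x,u)\big)\Big|\le\delta .
\]
\end{assumption}

This total variation bound implies $\|S_{k+1}v-S_kv\|\le\delta\|v\|$ for $v\ge0$. The value $\delta=1$ permits arbitrary switching.

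\begin{assumption}[Drift of the Optimal Cost]\label{a3}
For all $k$, $\|J_{k+1}^*-J_k^*\|\le\rho$.
\end{assumption}

As in Theorem 1 of \cite{lixie}, nothing else is required of the stage costs.

An {\em online algorithm} is given $h,\delta,\rho$, the states and controls, the whole sequence $\{p_k\}$, and $g_0$. In particular, it knows $J_0^*$. During step $k$ it makes $m$ adaptive {\em Bellman queries}. A query $J$ returns $T_kJ$ and a minimizing control at each state, with ties broken by a fixed order of the controls. At any moment of step $k$, the algorithm may also read $g_k(x,u)$ for every pair $(x,u)$ returned so far. It then outputs an estimate $J_{k+1}$ of $J_{k+1}^*$. Memory, computation and randomization are unrestricted. The readings make the evaluation of greedy policies free, so the updates of online policy iteration (PI) and online optimistic PI in \cite{lixie} can be carried out with $m=1$.

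The {\em minimax tracking gain} is
\begin{align}
\Gamma=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \sup_{k\ge1}\ \frac{\mathbb E\|J_k-J_k^*\|}{\rho},\label{gain}
\end{align}
where the problems have any finite size and satisfy Assumptions \ref{a1}--\ref{a3}. Let $\Gamma_n^{\rm det}$ be the same quantity for deterministic algorithms and problems with at most $n$ states.

To describe these gains, define for $\lambda\in[0,1]$ and $i\in\mathbb Z$
\begin{align}
q_i&=\min\big\{1,\ \lambda+\delta\,|\lfloor i/m\rfloor|\big\},\nonumber\\
\theta_i&=\sum_{j=0}^\infty\prod_{l=1}^{j}(1-q_{i-l}),\qquad F(\lambda)=\max_{i\in\mathbb Z}\theta_i,\label{F}
\end{align}
where an empty product is $1$. Since $q_i=1$ for large $|i|$, the sums are finite and $\theta_i=1$ for large $|i|$. Moreover,
\begin{align}
\theta_{i+1}=1+(1-q_i)\theta_i.\label{rec}
\end{align}
Thus $\theta_i$ is the expected lifetime of a particle that starts at $i$, moves down the integers, and is killed with probability $q_l$ on entering $l$. The {\em critical horizon} is $h_c:=F(0)$. The continuous analogue of $F$ is
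\begin{align}
f(z)=\max_{s\ge0}\int_0^\infty\exp\Big(-zr-\int_{s-r}^s|w|\,dw\Big)dr\label{f}
\end{align}
for $z\ge0$, and its value at zero is
\[
\kappa=\max_{s\ge0}e^{-s^2/2}\Big(\sqrt{\tfrac{\pi}{2}}+\int_0^se^{w^2/2}dw\Big)=1.5806\ldots.
\]
The next lemma collects the properties needed later.

\begin{lemma}\label{l1}
\begin{enumerate}
\item $F$ is continuous and strictly decreasing on $[0,1]$, and $F(1)=1$.
\item For $\lambda<1$, there are integers $b\le0<a$, with $a$ a multiple of $m$, such that $\theta_b=1$, $\theta_a=F(\lambda)$, $\theta_i$ is nondecreasing for $i\le a$, and $q_i<1$ for $b\le i<a$.
\item The function $f$ is a decreasing bijection from $[0,\infty)$ onto $(0,\kappa]$. With $m$ and $z\ge0$ fixed and $\epsilon=\sqrt{\delta/m}$, one has $\epsilon F(z\epsilon)\to f(z)$ as $\delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) $F$ is a maximum of finitely many continuous nonincreasing functions, and clearly $F(1)=1$. If $\lambda<1$, then $F(\lambda)\ge\theta_1>1$, so the maximum is some $\theta_{i+1}$ with $q_i<1$. By (\ref{rec}), this value increases strictly when $\lambda$ decreases.

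2) Let $d_i=\theta_{i+1}-\theta_i=1-q_i\theta_i$. Then
\begin{align}
d_{i+1}=(1-q_i)d_i+(q_i-q_{i+1})\theta_{i+1}.\label{diff}
\end{align}
The sequence $q_i$ is nonincreasing for $i\le0$ and nondecreasing for $i\ge0$. Since $d_i=0$ for very negative $i$, (\ref{diff}) gives $d_i\ge0$ for $i\le0$. Since $\theta_1>1$ and $\theta_i=1$ eventually, there is a first $a>0$ with $d_a<0$. Now (\ref{diff}) forces $q_a>q_{a-1}$, so $m$ divides $a$. It also gives $d_i\le0$ for all $i\ge a$, so $\theta_a=F(\lambda)$.

Let $b\le0$ be the least index with $q_b<1$. Then $\theta_b=1$ and $q_i<1$ for $b\le i\le0$. For $0<i<a$, the inequalities $d_i\ge0$ and $\theta_i>1$ give $q_i<1$.

Part 3) is proved in the Appendix.
\end{proof}

If $h<h_c$, define $\lambda_*$ and $\bar\lambda$ in $(0,1)$ by
\begin{align}
F(\lambda_*)=h,\qquad F(\bar\lambda)\big(1-(m-1)\bar\lambda\big)=h.\label{lam}
\end{align}
Both exist and are unique by Lemma \ref{l1}. They satisfy $\bar\lambda\le\lambda_*$, with equality when $m=1$. If $h\ge h_c$, set $\lambda_*=0$. In either case $F(\lambda_*)\le h$.

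\section{Online Value Iteration Below the Threshold}\label{s3}

This section analyzes approximate online VI, that is, any sequence with
\begin{align}
\|J_{k+1}-T_k^mJ_k\|\le e,\qquad k\in\mathbb N,\label{vi}
\end{align}
for some $e\ge0$. The main step converts a large trajectory of a time-varying system into a large trajectory of one frozen system. Multiplication by a slowly varying cutoff is a familiar way to do this. Here the particular cutoff $\theta_i$ gives the best constant. The lemma is stated for an arbitrary norm, for use in Section \ref{s6}.

\begin{lemma}\label{l2}
Let $C$ be a cone containing $0$ in a normed space, and let $A_k:C\to C$ satisfy $A_k(cv)=cA_kv$ for $c\ge0$. Suppose that for each $k\in\mathbb N$:
\begin{enumerate}
\item $\|A_{k+1}v-A_kv\|\le\delta\|v\|$ for all $v\in C$;
\item every finite sequence in $C$ that starts at $0$ and satisfies $\|y_{i+1}-A_ky_i\|\le1$ has all its norms at most $h$.
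\end{enumerate}
Let $x_t\in C$ satisfy $\|x_0\|\le1$ and $\|x_{t+1}-A_{\lfloor t/m\rfloor}x_t\|\le1$. If $K\in\mathbb N$, $G>1$ and $\|x_t\|\le G$ for $0\le t\le Km$, then
\[
F(1/G)\,\|x_{Km}\|\le hG.
\]
\end{lemma}

\begin{proof}
Put $x_t=0$ for $t<0$ and $A_k=A_0$ for $k<0$, which preserves the hypotheses. Take $\lambda=1/G$, take $a,b$ from Lemma \ref{l1}, and let $k=K-a/m$. For $b\le i<a$ and $t=km+i$, one has $q_i<1$, and hence
\[
\|x_{t+1}-A_kx_t\|\le1+\delta\,|\lfloor i/m\rfloor|\,G=Gq_i.
\]
Define $y_i=\theta_ix_{km+i}/G$ for $b\le i\le a$. By homogeneity,
\[
G(y_{i+1}-A_ky_i)=(\theta_{i+1}-\theta_i)x_{t+1}+\theta_i(x_{t+1}-A_kx_t).
\]
Since $\theta_{i+1}\ge\theta_i$, it follows from (\ref{rec}) that
\[
\|y_{i+1}-A_ky_i\|\le\theta_{i+1}-\theta_i+q_i\theta_i=1.
\]
Also $\|y_b\|\le1$, because $\theta_b=1$. Hypothesis 2), applied to $0,y_b,\ldots,y_a$, gives $\|y_a\|\le h$, which is the claim.
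\end{proof}

The tracking bound can now be stated.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3} with $h<h_c$, every sequence (\ref{vi}) satisfies
\begin{align}
\|J_k-J_k^*\|\le{}&\frac{(1-\bar\lambda)^{mk}}{\bar\lambda}\|J_0-J_0^*\|\nonumber\\
&+(\rho+e)\Big(1+\frac{1-\bar\lambda}{m\bar\lambda}\Big).\label{upper}
\end{align}
For $m=1$, the last term equals $(\rho+e)/\lambda_*$.
\end{theorem}

\begin{proof}
Define time-varying weights by
\[
w_0=\one,\qquad w_{t+1}=\one+S_{\lfloor t/m\rfloor}w_t.
\]
We first show that $\|w_t\|\le1/\bar\lambda$. Lemma \ref{l2} applies to $A_k=S_k$ on the cone of nonnegative functions. Its first hypothesis follows from Assumption \ref{a2}. For the second, $y_{i+1}\le\one+S_ky_i$ gives $y_i\le\nu_k$ by induction.

Suppose that $t$ is the first index with $G:=\|w_t\|>1/\bar\lambda$, and put $K=\lfloor t/m\rfloor$. The norm of the weight grows by at most one per iteration, so $\|w_{Km}\|\ge G-(m-1)$. Lemma \ref{l2} yields
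\[
F(1/G)\big(1-(m-1)/G\big)\le h.
\]
Since $1/G<\bar\lambda$, this contradicts (\ref{lam}).

Consequently $S_{\lfloor t/m\rfloor}w_t=w_{t+1}-\one\le(1-\bar\lambda)w_{t+1}$, and
\begin{align}
S_k^mw_{km}\le(1-\bar\lambda)^mw_{(k+1)m}.\label{w1}
\end{align}
For $j\ge0$, subadditivity also gives
\[
S_{\lfloor t/m\rfloor}(w_t+j\one)\le w_{t+1}+(j-1)\one .
\]
Let $v_k=(w_{km}+(m-1)\one)/m$. Using the last inequality with $j=m-1,\ldots,0$ shows that
\begin{align}
S_k^mv_k\le v_{k+1}-\one.\label{w2}
\end{align}
By (\ref{dom}), (\ref{vi}) and Assumption \ref{a3}, the error $E_k=|J_k-J_k^*|$ satisfies
\begin{align}
E_{k+1}\le S_k^mE_k+(\rho+e)\one.\label{err}
\end{align}
Induction with (\ref{w1}) and (\ref{w2}) now gives
\[
E_k\le(1-\bar\lambda)^{mk}\|E_0\|w_{km}+(\rho+e)v_k,
\]
and (\ref{upper}) follows from $\|w_{km}\|\le1/\bar\lambda$.
\end{proof}

\begin{remark}
For $m=1$, the number $1-\lambda_*$ takes the place of $\alpha$ in \cite{lixie}. If $h$ is fixed and $\delta\to0$, then $F(\lambda)\to1/\lambda$ for $\lambda>0$, so $1-\lambda_*$ tends to the frozen modulus $1-1/h$. The usual frozen-time argument uses the least weights $\nu_k$ as Lyapunov functions. These move by at most $\delta h^2$ per step, which gives stability for $\delta h^2<1$. Theorem \ref{t1} extends the range to $\delta h^2<\delta h_c^2$, and $\delta h_c^2\to\kappa^2=2.498\ldots$.
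\end{remark}

\begin{remark}
Let $J_{k,\mu}$ be the cost of policy $\mu$ in model $k$, and suppose that $\|J_{k+1,\mu}-J_{k,\mu}\|\le\gamma$ for all $k,\mu$. Online PI satisfies $J_k^*\le J_{k,\mu_{k+1}}\le T_kJ_{k,\mu_k}$, as in the proof of Theorem 2 in \cite{lixie}. Hence $J_{k,\mu_k}-J_k^*$ obeys (\ref{err}) with $m=1$ and $e=\gamma$, and (\ref{upper}) holds for it as well.
\end{remark}

\section{A Lower Bound for Online Algorithms}\label{s4}

This section shows that no online algorithm can improve the threshold of Theorem \ref{t1}, nor its gain when $m=1$. The construction hides a chain and lets each query uncover one link, in the tradition of oracle lower bounds \cite{nemirovski}. The unseen part of the chain keeps its advantage by passing through a moving region of low termination probability.

\begin{theorem}\label{t2}
Let $\beta=1-\lambda_*$, and let $K\ge1$ and $N\ge m+1$ be integers. For every online algorithm, there is a problem with $N((K-1)m+1)$ states that satisfies Assumptions \ref{a1}--\ref{a3} and has
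\begin{align}
\mathbb E\|J_K-J_K^*\|\ge\Big(1-\frac mN\Big)^{(K-1)m}\rho\sum_{j=0}^{K-1}\beta^{mj}.\label{lower}
\end{align}
For a deterministic algorithm, the factor $(1-m/N)^{(K-1)m}$ can be omitted.
\end{theorem}

\begin{proof}
Take $q_i,\theta_i,a$ at $\lambda=\lambda_*$. Define the increasing sequence
\[
R_0=0,\qquad R_{k+1}=\beta^mR_k+2\rho,
\]
and let $B=R_K=2\rho\sum_{j<K}\beta^{mj}$. The models are specified for $0\le k\le K$ and are held constant afterwards.

{\em Step 1: Transitions.} The states form layers $i=m,\ldots,Km$, each containing $N$ ordered states. {\em Block} $k$ consists of the layers with $\lfloor i/m\rfloor=k$, so block $0$ is empty. From a state in layer $j$, one may terminate, or attempt a move to any chosen state in any layer $i<j$. At time $k$, this move succeeds with probability
\[
s_k(i)=1-q_{i-km},
\]
and otherwise the process terminates. In particular, $s_k(i)=\beta>0$ on block $k$. Each option is offered by two controls with identical transitions, called {\em regular} and {\em special}. The special moves into a layer are ordered as their destinations are.

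Assumption \ref{a2} is immediate. For Assumption \ref{a1}, give layer $j$ the weight
\[
\nu_k(j)=\theta_{\min\{j-km,\,a\}}\le h,
\]
which is nondecreasing in $j$. If $i-km<a$, then $1+s_k(i)\nu_k(i)=\nu_k(i+1)$. If $i-km\ge a$, then
\[
1+s_k(i)\nu_k(i)\le1+(1-q_a)\theta_a=\theta_{a+1}\le\nu_k(i+1).
\]
In both cases $1+s_k(i)\nu_k(i)\le\nu_k(j)$ for all $j>i$, as required.

{\em Step 2: Costs.} Mark one state $\xi_i$ in each layer $i$. For $i$ in block $l$, put $r_i=\beta^{i-lm}R_l$. Let
\[
g_k(x,u)=k\rho\Big(1-\sum_yp_k(y|x,u)\Big)+c_k(x,u).
\]
Regular termination has $c_k=0$, and regular moves have $c_k=B$. Special controls have $c_k=2B$, except for the following ones, which are called {\em open} at time $k$:
\begin{enumerate}
\item termination from $\xi_i$ for $i\le km$, with $c_k=-r_i$;
\item every move into an unmarked state of block $k$, with $c_k=0$;
\item for $k\ge1$ and each $j>km$, the move from $\xi_j$ to $\xi_i$, where $i=\min\{j,(k+1)m\}-1$, with $c_k=0$.
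\end{enumerate}
The transitions and $g_0$ do not depend on the marks.

Let $D_k$ vanish at unmarked states, and set
\[
D_k(\xi_i)=\begin{cases}r_i,& i<(k+1)m,\\ \beta^mR_k,& i\ge(k+1)m.\end{cases}
\]
Then $0\le D_k\le B$ and $D_0=0$. We claim that $J_k^*=k\rho\one-D_k$. Bellman's equation for this function reads
\[
-D_k(x)=\min_u\Big\{c_k(x,u)-\sum_yp_k(y|x,u)D_k(y)\Big\}.
\]
The expression in braces is zero for regular termination. It is nonnegative for all controls other than the open ones of types 1) and 3). For $k\ge1$, each marked state has exactly one control of these two types, and for it the expression equals $-D_k(x)$. Unmarked states have none, and there are none at $k=0$. This proves the claim.

At unmarked states, and at $\xi_i$ with $i<(k+1)m$, one has $D_{k+1}=D_k$. At the other marked states,
\[
D_k\le\beta^mR_{k+1}\le D_{k+1}\le R_{k+1}=D_k+2\rho.
\]
Thus $0\le D_{k+1}-D_k\le2\rho\one$, which gives Assumption \ref{a3}.

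{\em Step 3: The readings give no information.} A special control that is not open is never returned, since its regular twin is strictly cheaper. The costs of regular controls are known. A returned special termination in layer $i$ keeps the value $c_k=-r_i$ at all later times. A special move returned in step $l$ has $c_l=0$, and $c_k=2B$ for $k>l$. Hence all readings can be computed from earlier answers, and we may assume that none are made.

{\em Step 4: Each query reveals one mark.} The answers in step $0$ do not depend on the marks. For $1\le k<K$, number the queries of step $k$ by $t=km,\ldots,(k+1)m-1$, and let $Z^t$ be the function queried. Let $\pi_i(Z^t)$ be the first minimizer of $Z^t$ in layer $i$. Call query $t$ {\em blind} if $\pi_i(Z^t)\ne\xi_i$ for every layer $i\ge t$ of block $k$.

Consider a blind query and such a layer $i$. From every higher state, the special move to $\pi_i(Z^t)$ has $c_k=0$. All moves have $c_k\ge0$, and regular moves have $c_k>0$. This move is therefore the first best control into layer $i$, and the other controls into that layer can be deleted without changing the answer. The costs of the remaining controls depend only on $\xi_m,\ldots,\xi_t$, for the following reasons:
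\begin{itemize}
\item terminations involve only the marks up to $\xi_{km}$;
\item moves into other blocks involve no marks;
\item a layer $i<t$ of block $k$ is not its last layer, so moves into it involve only $\xi_i$ and $\xi_{i+1}$.
\end{itemize}
Thus the answer to a blind query is a fixed function of $Z^t$ and $\xi_m,\ldots,\xi_t$.

Fix the random seed of the algorithm, and simulate it by answering every query with this function. On transcripts that no problem produces, define its behavior arbitrarily. In the simulation, $Z^t$ depends only on marks below layer $t$, and the output depends only on marks below layer $Km$.

Draw the marks independently and uniformly, and let $\mathcal E$ be the event that all simulated queries are blind. For each $i<Km$, this event asks $\xi_i$ to avoid at most $m$ states, which are determined by the lower marks. Hence $\mathcal E$ does not involve $\xi_{Km}$, and
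\[
\Pr(\mathcal E)\ge(1-m/N)^{(K-1)m}>0.
\]
On $\mathcal E$, the real and simulated runs coincide, by induction on $t$.

{\em Step 5: The error.} Fix lower marks for which $\mathcal E$ holds. The output $J_K$ is the same for all $N$ choices of $\xi_{Km}$, while any two of the corresponding functions $J_K^*$ are at distance $B$. By the triangle inequality, the average error over these choices is at least $B/2$. This proves the deterministic claim. Averaging over the lower marks and the seed, and then fixing a worst choice of marks, proves (\ref{lower}).
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{t3}
The gain (\ref{gain}) is finite if and only if $h<h_c$, and in that case
\begin{align}
\frac1{1-(1-\lambda_*)^m}\le\Gamma\le1+\frac{1-\bar\lambda}{m\bar\lambda}.\label{both}
\end{align}
For $m=1$ and $h<h_c$, online VI is minimax optimal and
\[
\Gamma=1/F^{-1}(h).
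\]
For fixed $m$ and $\delta\to0$, one has $h_c\sqrt{\delta/m}\to\kappa$. If also $h\sqrt{\delta/m}\to\tau\in(0,\kappa)$, then $\sqrt{m\delta}\,\Gamma\to1/f^{-1}(\tau)$.
\end{theorem}

\begin{proof}
Let $N\to\infty$ and then $K\to\infty$ in (\ref{lower}). This gives the left side of (\ref{both}) when $h<h_c$, and $\Gamma=\infty$ when $h\ge h_c$. The right side is Theorem \ref{t1} with $J_0=J_0^*$ and $e=0$. For $m=1$, both sides equal $1/\lambda_*$.

The limit of $h_c$ is Lemma \ref{l1} with $z=0$. Take $0<z'<f^{-1}(\tau)<z''$ and $\epsilon=\sqrt{\delta/m}$. By Lemma \ref{l1} and (\ref{lam}), one has $z'\epsilon<\bar\lambda\le\lambda_*<z''\epsilon$ for small $\delta$. Both sides of (\ref{both}) are therefore asymptotic to $1/(m\epsilon f^{-1}(\tau))$.
\end{proof}

\begin{remark}
Theorem \ref{t2} uses the freedom left by Assumption \ref{a3}: a stage cost may jump as long as the optimal cost moves slowly. It makes no claim for the smaller class in which all stage costs drift slowly as well. For VI itself the threshold stays the same in that class, since Example \ref{e1} below has constant stage costs.
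\end{remark}

\section{Clipped Online Value Iteration}\label{s5}

When $h\ge h_c$, any error bound has to depend on the number of states. The right order is attained by {\em clipped online VI},
\begin{align}
J_0=J_0^*,\qquad J_{k+1}=\min\{J_k,T_kJ_k\}+\rho\one,\label{clip}
\end{align}
which uses one query per step. Its analysis borrows the reciprocal barrier of \cite{bss}.

\begin{theorem}\label{t4}
Under Assumptions \ref{a1} and \ref{a3}, the sequence (\ref{clip}) satisfies $\|J_k-J_k^*\|<12nh\rho$ for all $k$. Consequently, if $h\ge h_c$,
\[
\Big\lfloor\frac n{m(m+1)}\Big\rfloor\le\Gamma_n^{\rm det}\le12nh.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{t2} with $\beta=1$ and $N=m+1$, since that problem has at most $m(m+1)K$ states.

For the upper bound, let $E_k=J_k-J_k^*$ and $\tilde E_k=\min\{E_k,S_kE_k\}$. Monotonicity, (\ref{dom}) and Assumption \ref{a3} give by induction
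\[
0\le E_{k+1}\le\tilde E_k+2\rho\one.
\]
Put $W=12nh\rho$, $\psi(t)=1/(W-t)$ and $\Phi_k=\sum_x\psi(E_k(x))$. We prove that
\begin{align}
\|E_k\|<W,\qquad\Phi_k\le\frac{2n}W=\frac1{6h\rho}.\label{inv}
\end{align}
This holds at $k=0$. Assume it at $k$, and define
\begin{gather*}
M=\max_x\psi(E_k(x)),\qquad v=\psi(E_k)-\one/W\ge0,\\
d=\max_x(v-S_kv)(x)\ge0.
\end{gather*}
Iterating $v\le d\one+S_kv$ gives $v\le d\nu_k+S_k^jv$ for all $j$. Since $S_k^jv\to0$, it follows that $d\ge(M-1/W)/h$. Jensen's inequality, with the terminal mass placed at the value $0$, gives $\psi(S_kE_k)-\one/W\le S_kv$. Using this at a state attaining $d$, and $\tilde E_k\le E_k$ elsewhere, yields
\[
\sum_x\psi(\tilde E_k(x))\le\Phi_k-\frac{M-1/W}h.
\]
For $t=\tilde E_k(x)$, one has $\psi(t)\le M\le1/(6\rho)$. Hence $t+2\rho<W$ and
\[
\psi(t+2\rho)-\psi(t)=\frac{2\rho\psi(t)^2}{1-2\rho\psi(t)}\le3\rho M\psi(t).
\]
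These increments sum to at most $3\rho M\Phi_k\le M/(2h)$. As $M\ge\Phi_k/n$,
\[
\Phi_{k+1}\le\Big(1-\frac1{2nh}\Big)\Phi_k+\frac1{Wh}\le\frac{2n}W,
\]
which proves (\ref{inv}) at $k+1$.
\end{proof}

\section{Examples}\label{s6}

The threshold is easily computed from (\ref{rec}). Under arbitrary switching, that is, $\delta=1$, one finds $h_c=m+1$. If also $m=1$, then $F(\lambda)=2-\lambda$, so $\Gamma=1/(2-h)$ for $h<2$. For $m=1$ and $\delta=1/2$, the threshold is $5/2$.

The next example shows that ordinary VI can diverge on a fixed finite problem at the threshold. It is a slowly moving version of the rotating trap of \cite{avin}. Shift chains were also used in \cite{bradford} to show optimality of the quadratic time scale.

\begin{example}[A Moving Trap]\label{e1}\rm
Let $L=2\lceil1/\delta\rceil$ and $X=\mathbb Z/(Lm)\mathbb Z$. Each state has one control, with stage cost $1$. At time $k$, state $i+1$ moves to $i$ with probability
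\[
\max\big\{0,\ 1-\lambda_*-\delta\operatorname{dist}(\lfloor i/m\rfloor,k)\big\}
\]
and otherwise terminates, where the distance is cyclic modulo $L$. Denote the transition matrix by $P_k$. Assumption \ref{a2} holds.

For $-Lm/2\le i<Lm/2$, the move into $km+i$ succeeds with probability $1-q_i$, and this probability vanishes at $i=-Lm/2$. By (\ref{rec}),
\[
J_k^*(km+i)=\theta_i\le h,\qquad -Lm/2<i\le Lm/2.
\]
Hence Assumption \ref{a1} holds with $\nu_k=J_k^*$, and Assumption \ref{a3} holds with $\rho=h$. Any other $\rho$ is obtained by scaling the cost.

Suppose that $h\ge h_c$, so that $\lambda_*=0$. At time $k$, the $m$ moves from $(k+1)m$ down to $km$ all succeed. Exact online VI therefore satisfies
\[
J_{k+1}((k+1)m)=m+J_k(km).
\]
Thus $\|J_k-J_k^*\|\to\infty$ from every initial condition. In particular, these mappings have no common contracting norm.
\end{example}

The same example makes Lemma \ref{l2} a sharp frozen-time theorem. The {\em peak gain} of a system $x_{t+1}=A_tx_t+u_t$ with $x_0=0$ is the supremum of $\|x_t\|$ over all times and all inputs with $\sup_t\|u_t\|\le1$.

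\begin{corollary}\label{c1}
Take $m=1$ in (\ref{F}). Let $A_k$ be bounded linear operators on any normed space, with $\|A_{k+1}-A_k\|\le\delta\le1$. Suppose that for each fixed $k$, the system $x_{t+1}=A_kx_t+u_t$ has peak gain at most $h$. If $1<h<h_c$, the time-varying system has peak gain at most $1/F^{-1}(h)$, and this bound cannot be improved over the class. If $h\ge h_c$, its peak gain can be infinite.
\end{corollary}

\begin{proof}
Let $h<h_c$. If $K$ were the first time with $G:=\|x_K\|>1/\lambda_*$, Lemma \ref{l2} would give $F(1/G)\le h$. This is impossible, since $1/G<\lambda_*$.

For sharpness in both cases, take $A_k=P_k$ from Example \ref{e1}, with the sup-norm. Then $\|P_{k+1}-P_k\|\le\delta$, and frozen trajectories satisfy $|x_t|\le\nu_k\le h\one$. With the input $\one$, the time-varying system satisfies
\[
x_{k+1}(k+1)=1+(1-\lambda_*)x_k(k).
\]
So $x_k(k)$ tends to $1/\lambda_*$, or to infinity when $\lambda_*=0$.
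\end{proof}

\section{Conclusion}\label{s7}

This paper has determined how far the online VI bound of \cite{lixie} extends to finite SSP problems without a common contracting norm. Under Assumptions \ref{a1}--\ref{a3}, a bound independent of the number of states holds exactly when $h<h_c$, and no algorithm with the same number of Bellman queries has a larger range. With one query per step, online VI also has the best possible gain. Questions left open include the exact gain for $m>1$ at fixed $\delta$, the threshold for asynchronous iterations with variable delays, and the minimax gain when the stage costs drift slowly too.

\section*{Appendix}

\noindent{\em Proof of part 3) of Lemma \ref{l1}:}

Denote the outer integral in (\ref{f}) by $\Theta_z(s)$. Its integrand is at most $e^{-zr-r^2/4}$. Hence $\Theta_z(s)$ is continuous in $s$ and tends to zero as $s\to\infty$, so the maximum is attained. It is strictly decreasing in $z$, Lipschitz in $z$ uniformly in $s$, and at most $1/z$. This proves that $f$ is a decreasing bijection onto $(0,\kappa]$.

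Now take $\lambda=z\epsilon$ and let $\delta=m\epsilon^2\to0$. Uniformly for $l\epsilon$ in a bounded set,
\[
q_l=\epsilon(z+|l\epsilon|)+O(\epsilon^2).
\]
If $i\epsilon\to s$ and $j\epsilon\to r$, taking logarithms gives
\[
\prod_{l=1}^j(1-q_{i-l})\to\exp\Big(-zr-\int_{s-r}^s|w|\,dw\Big).
\]
The absolute values of $j$ consecutive integers sum to at least $(j^2-1)/4$, and $|\lfloor l/m\rfloor|\ge|l|/m-1$. Once $\delta\le\epsilon\le1$, the product is therefore at most $\exp(1+j\epsilon-(j\epsilon)^2/4)$. Dominated convergence shows that $\epsilon\theta_i\to\Theta_z(s)$ whenever $i\epsilon\to s$. In particular, $\liminf\epsilon F(z\epsilon)\ge f(z)$.

For the maximizer $a$ in part 2), the inequality $d_{a-1}\ge0$ gives
\[
q_{a-1}\le1/\theta_{a-1}\le1/\theta_0=O(\epsilon).
\]
Thus $\delta(a/m-1)=O(\epsilon)$, and $a\epsilon$ is bounded. Along any subsequence with $a\epsilon\to s\ge0$, one has $\epsilon F(z\epsilon)\to\Theta_z(s)\le f(z)$. This proves the limit.\hfill$\square$

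\end{document}
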